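# ON NEWTON'S METHOD NEAR THE EXISTENCE THRESHOLD IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We study Newton's method for an operator whose derivative is Hölder continuous with exponent $p$ on a ball of prescribed radius. Let $K\ge1$ be the ratio of the Hölder constant to the centre-Hölder constant, and let $\varepsilon=(1-p)+(K-1)$. For all sufficiently small $\varepsilon$ we prove, in every Banach space, that the method converges up to a distance $\varepsilon^{1.41}$ from the sharp threshold for the existence of a solution. The usual majorizing sequence leaves a gap of at least $\varepsilon/60$. We also give a finite test that goes strictly beyond that sequence whenever $0<p\le1$ and $\varepsilon>0$.

## 1. INTRODUCTION

Let $F$ be a Fréchet-differentiable operator from an open subset $E_1$ of a Banach space $E$ into $E$. We wish to solve

$$F(x)=0\tag{1}$$

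by Newton's iteration

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n=0,1,2,\dots\tag{2}$$

Throughout, $x_0$ lies in a convex set $E_2\subset E_1$, the operator $F'(x_0)$ has a bounded inverse, and for $x,y\in E_2$

$$\begin{gathered}\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le k\|x-y\|^p,\\ \|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le k_1\|x-x_0\|^p,\qquad \|F'(x_0)^{-1}F(x_0)\|\le r_0,\end{gathered}\tag{3}$$

where $0<p\le1$, $0<k_1\le k$ and $r_0>0$. In the notation of Argyros [1] one may take $k=dc$ and $k_1=dc_1$. Put

$$h=k_1r_0^p,\quad K=\frac k{k_1},\quad R=k_1^{-1/p},\quad h_p=\Big(\frac p{1+p}\Big)^p,\quad \varepsilon=(1-p)+(K-1).$$

Write $U(x,r)$ for an open ball and $\bar U(x,r)$ for its closure. Let $H(p,K)$ be the supremum of those $h$ for which (3) and $U(x_0,R)\subset E_2$ guarantee, in every Banach space, that (2) is well defined and converges to a solution.

Kantorovich's theorem [10] gives $H(1,1)=1/2$. The modified Newton method produces a solution when $h<h_p$, a result going back to Vertgeim [12]. For $h>h_p$ the real function $t-k_1\max(t,0)^{1+p}/(1+p)-r_0$ has no zero, so $H(p,K)\le h_p$. The range between $h_p$ and the known criteria for (2) has been called the *terra incognita* [2, 6].

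The usual tool for bounding $H$ from below is the majorizing sequence

$$\begin{gathered}s_0=0,\qquad s_1=r_0,\qquad s_2=s_1+\frac{k_1r_0^{1+p}}{(1+p)(1-h)},\\ s_{n+1}=s_n+\frac{k(s_n-s_{n-1})^{1+p}}{(1+p)(1-k_1s_n^p)}\quad(n\ge2).\end{gathered}\tag{4}$$

Let $M(p,K)$ be the supremum of those $h$ for which all $s_n<R$. Theorem 1 of [1] gives a sufficient condition for this, and later criteria appear in [2, 3, 4, 6, 7, 11]. Galperin [8] concluded that the gap cannot be closed and computed its size; as we understand that work, the domain computed there is that of the scalar majorant. Criteria involving $k_1$ alone, such as [9], have much smaller constants. To our knowledge, no published criterion based on (3) passes $M(p,K)$ when $\varepsilon$ is small.

We prove the following.

(i) For each $\gamma$ with $1<\gamma<\ln4/\ln(8/3)=1.413\ldots$ and all sufficiently small $\varepsilon>0$,

$$M(p,K)\le h_p-\frac{\varepsilon}{60},\qquad\text{whereas}\qquad h_p-\varepsilon^\gamma\le H(p,K)\le h_p .$$

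Thus the proportion of the interval $[M,h_p]$ on which Newton's method can fail tends to zero with $\varepsilon$. The best constant is determined to first order, with no assumption on the norm. We do not compute how small $\varepsilon$ must be.

(ii) For all $0<p\le1$ and $K\ge1$ with $\varepsilon>0$, a finite test contains Theorem 1 of [1] and gives $H(p,K)>M(p,K)$.

The main result is (i). Its proof bounds $\|x_n-x_0\|$ by the length of a path other than the polygon $x_0,x_1,\dots,x_n$. The paths come from applying Newton's method to a discretization of $w'=-F(w)$, $w(0)=x_0$. This is the quasilinearization of Bellman and Kalaba [5], which we have not seen used for this purpose.

We close with three examples. The last shows that $H(p,K)<h_p$ whenever $p<1$.

## 2. PRELIMINARIES

Replacing $F$ by $x\mapsto R^{-1}F'(x_0)^{-1}F(x_0+Rx)$, we may assume

$$x_0=0,\qquad F'(0)=I,\qquad k_1=R=1,\qquad k=K,\qquad h=r_0^p .$$

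This normalization is used in all lemmas and proofs. By the Banach lemma, for $x\in E_2$ with $\|x\|<1$,

$$\|F'(x)^{-1}\|\le\frac1{1-\|x\|^p}\le\frac1{p(1-\|x\|)}.\tag{5}$$

Set $L(x,y)=F(x)+F'(x)(y-x)$ and $\Omega(t)=kt^{1+p}/(1+p)$. Integrating (3) gives

$$\|F(y)-L(x,y)\|\le\Omega(\|y-x\|).\tag{6}$$

Expanding both sides verifies the identity

$$L(x',y')-L(x,y)=F'(x)(y'-y)+[F(x')-L(x,x')]+(F'(x')-F'(x))(y'-x').\tag{7}$$

If $x^*\in E_2$ is a solution, then $F'(x_n)(x^*-x_{n+1})=L(x_n,x^*)$. Hence, for $x_n\in E_2\cap U(0,1)$,

$$\|x_{n+1}-x^*\|\le\frac{\Omega(\|x_n-x^*\|)}{1-\|x_n\|^p}.\tag{8}$$

On $[0,1]$ we use the functions

$$f(t)=r_0-t+\frac{t^{1+p}}{1+p},\qquad \varphi(v)=\int_0^v\big(1-(1-s)^p\big)\,ds .$$

Then $\varphi(1)=p/(1+p)$ and $f(1-v)=\varphi(v)+r_0-\varphi(1)$. For $0\le b\le a\le1$,

$$pa\le\varphi'(a)\le a,\qquad \frac{pa^2}2\le\varphi(a)\le\frac{a^2}2,\qquad p(a-b)\le\varphi'(a)-\varphi'(b)\le(a-b)^p.\tag{9}$$

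For $h<h_p$ define $t_0=0$ and $t_{j+1}=r_0+k_1t_j^{1+p}/(1+p)$. This sequence increases to a limit $t^*<R$, which in the normalized setting is the zero of $f$ in $[0,1]$. The next two lemmas are standard.

**LEMMA 1.** *Let $h<h_p$ and $\bar U(0,t^*)\subset E_2$. The iterates $z_0=0$, $z_{j+1}=z_j-F(z_j)$ satisfy $\|z_{j+1}-z_j\|\le t_{j+1}-t_j$ and converge to a solution $x^*\in\bar U(0,t^*)$. For $x\in E_2\cap U(0,1)$,*

$$\|x-x^*\|\le\frac{\|F(x)\|}{1-((1+t^*)/2)^p}.\tag{10}$$

PROOF: The map $G(x)=x-F(x)$ satisfies $\|G'(x)\|\le\|x\|^p$. By induction, $\|z_{j+1}-z_j\|\le\int_{t_{j-1}}^{t_j}t^p\,dt=t_{j+1}-t_j$, which proves the first assertion. Integrating $G'$ along the segment from $x^*$ to $x$ and using the concavity of $t^p$ gives $\|G(x)-x^*\|\le((1+t^*)/2)^p\|x-x^*\|$. This implies (10). ∎

**LEMMA 2.** *Let $F(x^*)=0$, $\|x^*\|\le t$, $\|x_n-x^*\|\le e$ and $\bar U(0,t+e)\subset E_2$, where $e>0$ and $t+e<1$. Suppose that*

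$$\omega=\frac{Ke^p}{(1+p)(1-(t+e)^p)}<1 .$$

*Then all later iterates are defined, each step multiplies the error by at most $\omega$, and $\|x_{n+m}-x^*\|\le e\,\omega^{((1+p)^m-1)/p}$ for $m\ge0$.*

PROOF: Put $y_m=\|x_{n+m}-x^*\|/e$. If $y_m\le1$, then (8) gives $y_{m+1}\le\omega y_m^{1+p}$. Apply induction. ∎

We next measure what is lost by using (4).

**LEMMA 3.** *If all $s_n<1$ and $s^*=\lim s_n$, then*

$$\frac p{1+p}-r_0\ \ge\ -f(s^*)\ \ge\ \int_0^{s_2-s_1}\big[Kt^p+r_0^p-(r_0+t)^p\big]\,dt.\tag{11}$$

*The integral is positive if $\varepsilon>0$. For sufficiently small $\varepsilon$, $M(p,K)\le h_p-\varepsilon/60$.*

PROOF: Put $\xi_n=(1-s_n^p)(s_{n+1}-s_n)-f(s_n)$. Then $\xi_1=0$, $\xi_n\to-f(s^*)$, and for $n\ge1$

$$\xi_{n+1}-\xi_n=\int_0^{s_{n+1}-s_n}\big[Kt^p+s_n^p-(s_n+t)^p\big]\,dt\ge0 .$$

Since $f(s^*)\ge f(1)$, we obtain (11). The integrand in (11) is at least

$$(K-1)t+t\big[t^{p-1}-(r_0+t)^{p-1}\big]\ge(K-1)t+(1-p)\,t\ln(1+r_0/t),$$

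which is positive for $t>0$ if $\varepsilon>0$.

For the last assertion we may suppose $h\ge0.49$, as $h_p\ge1/2$. For small $\varepsilon$ this gives $r_0\ge0.48$ and $s_2-s_1>1/5$. The integrand is then at least $\varepsilon t$ on $[0,1/5]$, so the integral is at least $\varepsilon/50$. Therefore $h_p-h\ge p\varepsilon/50\ge\varepsilon/60$. ∎

## 3. MAIN RESULTS

**THEOREM 1.** *Let $1<\gamma<\ln4/\ln(8/3)$. There is an $\varepsilon_0>0$, depending only on $\gamma$, with the following property. Let $E$ be any Banach space, and assume (3), $U(x_0,R)\subset E_2$, $0<\varepsilon\le\varepsilon_0$ and*

$$k_1r_0^p\le\Big(\frac p{1+p}\Big)^p-\varepsilon^\gamma.\tag{12}$$

*Then the iterates (2) exist, lie in $U(x_0,R)$ and converge to the only solution $x^*$ of (1) in that ball. If $\delta=\varepsilon^{\gamma/2}$ and $N$ is the least integer with $2^N\ge4/\delta$, then*

$$\|x_n-x^*\|\le2^{1-n}R,\qquad \|x_{N+n}-x^*\|\le\delta R\,3^{-(1+p)^n},\qquad n\ge0.\tag{13}$$

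PROOF: Fix $\lambda\in(8/3,3)$ with $\lambda^\gamma<4$, and put $\mu=\lambda/16>1/6$. Fix $\theta<1$ with $6\mu\theta>1$. Define

$$\sigma=\varepsilon\ln^2(1/\varepsilon),\quad \tau=\varepsilon^4,\quad \zeta=\varepsilon^{14},\quad J=\lceil\varepsilon^{-10}\rceil,\quad \Lambda=K\varepsilon^{-15\varepsilon}.$$

We take $\varepsilon$ sufficiently small throughout. Each $o(1)$ is bounded in modulus by a function of $\varepsilon$ and of the fixed numbers $\gamma,\lambda,\theta$ that tends to zero with $\varepsilon$. In particular, it is uniform in $E$, $F$ and all indices.

We have $2^N<8/\delta$, $\gamma\log_4\lambda<1$ and $\gamma\log_46<2$. Therefore

$$\sigma\lambda^N=o(1),\quad 2^{-N-1}\ge\varepsilon,\quad \sigma\mu^N\ge\varepsilon^3\ge4J\zeta,\quad \varepsilon+(\Lambda-p)=o(1)\,\sigma.\tag{14}$$

Also $Kt^p\le\Lambda t$ for $t\ge\varepsilon^{15}$, and $Kt^p\le\zeta$ for $t\le\varepsilon^{15}$. Thus, for all $t\ge0$,

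$$Kt^p\le\Lambda t+\zeta,\qquad \Omega(t)\le\tfrac12\Lambda t^2+\zeta t.\tag{15}$$

*Step 1. Two arrays.* Let $\ell(a,b)=\varphi(a)+\varphi'(a)(b-a)$. For $0\le n\le N$ and $0\le i\le J$ we define points $w_{n,i}$ and numbers $v_{n,i}$. If $n=0$ or $i=0$, set $w_{n,i}=0$ and $v_{n,i}=1$. The remaining entries are given by

$$w_{n+1,i+1}=w_{n+1,i}-\tau L(w_{n,i},w_{n+1,i}),\qquad v_{n+1,i+1}=v_{n+1,i}-\tau\Pi_{n,i},$$

where

$$\Pi_{n,i}=\ell(v_{n,i},v_{n+1,i})+\sigma\mu^nv_{n,i}^{-2}+4i\zeta .$$

We suppress the index $i$, and a prime on an array quantity denotes its value at $i+1$. Put

$$\begin{gathered}D_n=\|w_{n+1}-w_n\|,\qquad \Delta_n=v_n-v_{n+1},\qquad q_n=\Delta_n/v_n,\\ V_n=\mu^nv_n^{-3},\qquad Q_n=\sigma\mu^nv_n^{-2},\qquad S_n=2\theta\sigma V_n .\end{gathered}$$

We claim that for every $i\le J$ the entries are defined and satisfy

- (a) $v_n>0$ and $\|w_n\|\le1-v_n$, for $0\le n\le N$;
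- (b) $D_n\le V_n$, for $0\le n<N$;
- (c) $D_n\le\Delta_n+S_n$, for $0\le n<N$;
- (d) $\|L(w_n,w_{n+1})\|\le\Pi_n$, for $0\le n<N$.

For $i=0$ these hold because $\|F(0)\|\le r_0\le\varphi(1)$. Assume them for some $i$. Step 2 draws consequences at this $i$, and Steps 3–5 prove the claim at $i+1$ when $i<J$. Since (a)–(d) are exact inequalities, the $o(1)$ terms do not accumulate in the induction.

*Step 2. Consequences of (a)–(d).* Put $\kappa_n=Q_n/v_n^2=\sigma\lambda^n(2^nv_n)^{-4}$. By (d), $\Pi_n\ge0$, and by (14), $4i\zeta\le Q_n$. Hence (9) gives

$$q_n\le\frac{1/2+2\kappa_n}p\le\frac12+\varepsilon+3\kappa_n .$$

It follows that

$$2^nv_n\ge1-5\sigma\lambda^n,\qquad 0\le n\le N.\tag{16}$$

Indeed, (16) is true for $n=0$. If it holds for some $n<N$, then $2\varepsilon+6\kappa_n\le7\sigma\lambda^n$ by (14), and so

$$2^{n+1}v_{n+1}=2^nv_n\cdot2(1-q_n)\ge1-12\sigma\lambda^n\ge1-5\sigma\lambda^{n+1}.$$

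In particular, $v_n\ge\varepsilon$ and $\kappa_n=o(1)$. Since $S_n=2\theta\kappa_nv_n$, we obtain from (c) and (9)

$$\begin{gathered}-o(1)\le q_n\le\tfrac12+o(1),\qquad D_n\le(q_n+o(1))v_n\le v_n,\\ \Pi_n=(\tfrac12-q_n+o(1))v_n^2\le1.\end{gathered}\tag{17}$$

Finally, the centre condition in (3) and (a) give

$$\|I-\tau F'(w_n)\|\le1-\tau+\tau\|w_n\|^p\le1-\tau\varphi'(v_n).\tag{18}$$

*Step 3. Statements (a) and (b) at $i+1$.* Put $P_n=v_n-v_n'$, so that $P_0=0$ and $P_{n+1}=\tau\Pi_n$. By (d) and (17),

$$\|w_n'-w_n\|\le P_n\le\tau .$$

As $v_n\ge\varepsilon$, this proves (a), together with $(1-o(1))v_n\le v_n'\le v_n$.

For $n=0$, both (b) and (c) follow from $D_0'=\|w_1'\|\le\Delta_0'\le1=V_0'$. Now let $0\le n\le N-2$, and abbreviate

$$q=q_n,\qquad u=\varphi'(v_{n+1}),\qquad B=\tfrac12\Lambda D_n^2+\zeta D_n .$$

The recurrence gives

$$w_{n+2}'-w_{n+1}'=(I-\tau F'(w_{n+1}))(w_{n+2}-w_{n+1})-\tau[F(w_{n+1})-L(w_n,w_{n+1})].$$

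By (6), (15) and (18),

$$D_{n+1}'\le(1-\tau u)D_{n+1}+\tau B.\tag{19}$$

From (b), (17) and (9),

$$B\le(q/2+o(1))\,v_nV_n,\qquad uV_{n+1}\ge p\mu(1-q)^{-2}v_nV_n .$$

Since $q(1-q)^2/2\le2/27<\mu$ for $q\le1$, we have $B\le uV_{n+1}$. Thus $D_{n+1}'\le V_{n+1}\le V_{n+1}'$, which is (b).

*Step 4. Statement (c) at $i+1$.* Keep the notation of Step 3. By (9), $\varphi(v_{n+1})-\ell(v_n,v_{n+1})\ge p\Delta_n^2/2$. Hence

$$\Delta_{n+1}'=\Delta_{n+1}+\tau(\Pi_{n+1}-\Pi_n)\ge(1-\tau u)\Delta_{n+1}+\tau\big(\tfrac p2\Delta_n^2+Q_{n+1}-Q_n\big).\tag{20}$$

Using (c), $D_n^2\le v_nV_n=Q_n/\sigma$ and (14), we find

$$B-\tfrac p2\Delta_n^2\le p\Delta_nS_n+\tfrac p2S_n^2+\frac{\Lambda-p}{2\sigma}Q_n+\zeta=(2\theta q+o(1))Q_n .$$

Also $uS_{n+1}\ge2p\theta Q_{n+1}$ and $Q_{n+1}=\mu(1-q)^{-2}Q_n$. The convexity of $v^{-3}$ and (17) give

$$S_{n+1}'-S_{n+1}\ge\frac{6\theta Q_{n+1}}{v_{n+1}^2}\,\tau\Pi_n=\tau Q_{n+1}\Big(\frac{3\theta(1-2q)}{(1-q)^2}+o(1)\Big).$$

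Subtract (20) from (19), use (c) at index $n+1$, and insert these estimates. The result is

$$D_{n+1}'-\Delta_{n+1}'-S_{n+1}'\le\tau Q_n\big(\Psi(q)+o(1)\big),\tag{21}$$

where

$$\Psi(q)=1+2\theta q-\frac\mu{(1-q)^2}\Big[1+2\theta+\frac{3\theta(1-2q)}{(1-q)^2}\Big].$$

For $0\le q\le1/2$ we have

$$(1-q)^2+(1-2q)-2(1+2q)(1-q)^4=q^2(1-2q)(5-6q+2q^2)\ge0 .$$

Since $1+2\theta\ge3\theta$, it follows on this interval that

$$\Psi(q)\le(1+2q)(1-6\mu\theta)\le1-6\mu\theta<0 .$$

By (17) and the continuity of $\Psi$, the right side of (21) is negative. This proves (c).

*Step 5. Statement (d) at $i+1$.* Let $0\le n<N$. Apply (7) to the pairs $(w_n,w_{n+1})$ and $(w_n',w_{n+1}')$. With (15), (18) and (d), it yields

$$\|L(w_n',w_{n+1}')\|\le(1-\tau\varphi'(v_n))\Pi_n+(\Lambda P_n+\zeta)(P_n+D_n').$$

The same identity for the convex function $\varphi$ yields

$$\Pi_n'\ge(1-\tau\varphi'(v_n))\Pi_n+W\Delta_n'+Q_n'-Q_n+4\zeta,\qquad W=\varphi'(v_n)-\varphi'(v_n').$$

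By (9) and (15), $pP_n\le W\le\Lambda P_n+\zeta$. Statement (c) at $i+1$ therefore gives

$$W\Delta_n'\ge pP_nD_n'-(\Lambda P_n+\zeta)S_n' .$$

Moreover, $Q_n'-Q_n\ge2\sigma V_nP_n$ by convexity, and $P_n+D_n'+S_n'\le4$. Consequently

$$\|L(w_n',w_{n+1}')\|-\Pi_n'\le P_n\big[\Lambda P_n+(\Lambda-p)D_n'+\Lambda S_n'-2\sigma V_n\big].$$

Here $P_n\le\varepsilon^4\le\varepsilon\sigma V_n$ and $D_n'\le V_n'=(1+o(1))V_n$. By (14), the bracket is at most $(2\theta-2+o(1))\sigma V_n<0$. This proves (d) and completes the induction.

*Step 6. Return to the Newton iterates.* We have

$$\tau\sum_{i<J}\sum_{n<N}\Pi_{n,i}=\sum_{n<N}(1-v_{n+1,J})\le N .$$

So there is an $i<J$ such that $\Pi_{n,i}\le N\varepsilon^6\le\varepsilon^5$ for all $n<N$. Fix this $i$. We show that $x_n$ exists and $\|x_n-w_n\|\le\varepsilon^3$ for $n\le N$.

This is clear for $n=0$. If it holds for some $n<N$, then $\|x_n\|\le1-v_n+\varepsilon^3<1$. Thus $x_{n+1}$ exists, and $\|F'(x_n)^{-1}\|\le(1+o(1))/v_n$ by (5). Now $F'(x_n)(w_{n+1}-x_{n+1})=L(x_n,w_{n+1})$. By (7), (15), (d) and (17),

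$$\|L(x_n,w_{n+1})\|\le\varepsilon^5+(\Lambda\varepsilon^3+\zeta)(\varepsilon^3+D_n)\le(\tfrac12+o(1))\varepsilon^3v_n .$$

Hence $\|x_{n+1}-w_{n+1}\|\le\varepsilon^3$, as required. Since $2^N\varepsilon^3\le\sigma$, (a) and (16) give

$$1-\|x_n\|\ge2^{-n}(1-6\sigma\lambda^n),\qquad 0\le n\le N.\tag{22}$$

*Step 7. Convergence.* The derivative of $t^{1/p}$ near $t=1/2$ is $1+o(1)$, so (12) implies $r_0\le\varphi(1)-\delta^2/2$. By (9), $f(1-\delta)\le0$, that is, $t^*\le1-\delta$. Lemma 1 provides a solution with $\|x^*\|\le1-\delta$, and (10) shows that it is unique in $U(0,1)$.

Put $\rho_n=\|x_n-x^*\|$ and $\alpha_n=2^n\rho_n$, so that $\alpha_0\le1$. If $n<N$ and $\rho_n>\delta/3$, then $K\rho_n^p\le\Lambda\rho_n$. In that case (5), (8) and (22) give

$$\alpha_{n+1}\le\frac{2\Lambda\,\alpha_n^2}{p(1+p)(1-6\sigma\lambda^n)}\le\exp(7\sigma\lambda^n)\,\alpha_n^2 .$$

Since $7+22\le11\lambda$, induction gives

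$$\alpha_n\le\exp(11\sigma\lambda^n)=1+o(1)$$

for every $n\le N$ such that all earlier errors exceed $\delta/3$. As $2^{-N}\le\delta/4$, there is a first index $m\le N$ with $\rho_m\le\delta/3$, and $\rho_n\le2^{1-n}$ for $n\le m$.

Apply Lemma 2 at $x_m$ with $t=1-\delta$ and $e=\delta/3$. Its constant satisfies

$$\omega\le\frac{\Lambda\delta/3}{(1+p)\,p\,(2\delta/3)}=\frac14+o(1)\le\frac13 .$$

This proves convergence and the first estimate in (13). Applying the lemma again at $x_N$ proves the second. ∎

Expanding $h_p$ at $p=1$ and recalling that $H\le h_p$, we obtain the best constant to first order.

**COROLLARY.** *For each $\gamma$ as in Theorem 1, as $\varepsilon\to0$,*

$$H(p,K)=\frac12+\frac{2\ln2-1}4\,(1-p)+O(\varepsilon^\gamma).$$

In particular, the ratio $K$ has no effect on the best constant to first order.

The next result has no smallness condition on $\varepsilon$. It needs only finitely many terms of (4) to stay below $R$.

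**THEOREM 2.** *Assume (3).*

*(A) Let $h<h_p$, and put $a_1=s_2-s_1$ and $a_{j+1}=ha_j+\Omega(t_j-r_0)$. Choose $j\ge1$ and $n\ge2$ with $s_1,\dots,s_n<R$. Define $e_2=a_j+t^*-t_j$ and*

$$e_{m+1}=\min\Big\{\frac{\Omega(e_m)}{1-k_1s_m^p},\ \frac{\Omega(s_{m+1}-s_m)}{1-k_1((R+t^*)/2)^p}\Big\},\qquad 2\le m<n .$$

*Suppose that*

$$\frac{ke_n^p}{1+p}+k_1(t^*+e_n)^p<1\tag{23}$$

*and that $\bar U(x_0,r)\subset E_2$, where $r=\max\{s_n,t^*+e_n\}$. Then the iterates (2) exist, lie in $\bar U(x_0,r)$ and converge to a solution $x^*\in\bar U(x_0,t^*)$. Moreover, for $m\ge0$,*

$$\|x_{n+m}-x^*\|\le e_n\,\omega^{((1+p)^m-1)/p},\qquad \omega=\frac{ke_n^p}{(1+p)(1-k_1(t^*+e_n)^p)}<1 .$$

*(B) Let $\varepsilon>0$. If all terms of (4) are less than $R$, then $h<h_p$, and for all large $n$ condition (23) holds with $r\le s^*=\lim s_m$. Furthermore, $H(p,K)>M(p,K)$.*

PROOF: (A) We have $\|F(x_1)\|\le r_0^{1+p}/(1+p)$ by the centre condition. Induction with (5) and (6) shows that $x_1,\dots,x_n$ exist and that, for $1\le m\le n$,

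$$\|x_m-x_{m-1}\|\le s_m-s_{m-1},\qquad \|F(x_m)\|\le\Omega(s_m-s_{m-1}).$$

The points $z_j$ of Lemma 1 satisfy $z_1=x_1$, $\|z_j-x_1\|\le t_j-r_0$ for $j\ge1$, and

$$x_2-z_{j+1}=(I-F'(x_1))(x_2-z_j)+F(z_j)-L(x_1,z_j).$$

Hence $\|x_2-z_j\|\le a_j$, and so $\|x_2-x^*\|\le e_2$. Now (8) and (10) give $\|x_m-x^*\|\le e_m$ for $2\le m\le n$. By (23), Lemma 2 applies at $x_n$.

(B) By Lemma 3, $h<h_p$ and $f(s^*)<0$, so $t^*<s^*\le1$. The second entry in the minimum shows that $e_n\to0$. This proves the first assertion.

The inequalities $s_n<1$ persist at $h=M(p,K)$. Otherwise, by continuity, there would be a first $n$ with $s_n=1$. Then $s_{n+1}$ would be unbounded along admissible values of $h$ tending to $M(p,K)$, which is impossible.

Thus at $h=M(p,K)$ the strict inequalities $h<h_p$, $s_1,\dots,s_n<1$ and (23) hold for some $j$ and $n$. They involve finitely many continuous functions of $h$, so they also hold for slightly larger $h$. They imply $r<1$, and (A) gives $H(p,K)>M(p,K)$. ∎

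*Remark.* The hypotheses of Theorem 1 in [1] give $s_n<r^*<R$ for all $n$, where $r^*$ is the radius used there. For $p>0$ and $\varepsilon>0$, Theorem 2 therefore applies whenever that theorem does, on a ball that is no larger. We do not know whether the range of $\gamma$ in Theorem 1 is the best possible.

## 4. APPLICATIONS

**Example 1.** Let $p=1$. The criterion of Argyros and Hilout [4] reads

$$h\le\frac4{4+\sqrt K+\sqrt{K+8}}=\frac12-\frac{K-1}{24}+O((K-1)^2).$$

By Lemma 3, a loss linear in $K-1$ is unavoidable in any criterion derived from (4). For $K$ sufficiently close to $1$, Theorem 1 requires only $h\le\frac12-(K-1)^{1.41}$.

**Example 2.** Let $p=1/2$, the exponent in the examples of [1], and take $r_0=1$ and $k=k_1=h$. Already for $h=1/2$, the terms $s_2,\dots,s_6$ are approximately $1.667$, $2.178$, $2.644$, $3.211$ and $4.580$. The last exceeds $R=4$, so (4) fails.

Now take $h=0.515$, $j=5$ and $n=3$ in Theorem 2. Direct computation gives

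$$t^*<1.9,\quad t_5>1.7294,\quad a_5<0.3183,\quad s_2<1.708,\quad s_3<2.34<R .$$

Hence $e_2<0.49$ and $e_3<0.362$, and the left side of (23) is less than $0.982$. Newton's method therefore converges whenever $\bar U(x_0,2.34)\subset E_2$.

**Example 3.** We show, in agreement with the conclusion of [8], that the term $\varepsilon^\gamma$ in (12) cannot simply be deleted. For every $p<1$ we construct a real function with $k=k_1=1$ and $h<h_p$ for which (2) cycles.

Let $r_0\le p/(1+p)$. The Newton iterates of the convex function $f$, started at $0$, increase strictly to its zero in $(0,1]$. Suppose that two consecutive iterates $0<a<b$ satisfy

$$\Big(\frac{b-a}2\Big)^p>(1+p)(1-a^p).\tag{24}$$

Put $\chi_0(t)=1-\min\{\max(t,0),b\}^p$. Let $\chi_1=\chi_0$ outside $[a,b]$, and let

$$\chi_1(t)=\min\{\chi_0(a)+(t-a)^p,\ \chi_0(b)+(b-t)^p\},\qquad a\le t\le b .$$

The function $\chi_0$ has Hölder constant $1$. Therefore $\chi_1\ge\chi_0$, with equality at $a$ and $b$.

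The function $\chi_1$ also has Hölder constant $1$. Only pairs $t\in[a,b]$, $s\notin[a,b]$ need checking. In one direction, $\chi_1(s)-\chi_1(t)\le\chi_0(s)-\chi_0(t)\le|s-t|^p$. In the other, $\chi_1(t)-\chi_1(s)\le|s-t|^p$, because $\chi_0(s)\ge\chi_0(a)$ for $s<a$ and $\chi_0(s)=\chi_0(b)$ for $s>b$.

The mean of $\chi_0$ on $[a,b]$ is less than $\chi_0(a)+\chi_0(b)$. The mean of $\chi_1$ is at least $\chi_0(b)+((b-a)/2)^p/(1+p)$, which exceeds $\chi_0(a)+\chi_0(b)$ by (24). So some convex combination $\chi$ of $\chi_0$ and $\chi_1$ has mean exactly $\chi_0(a)+\chi_0(b)$. Define

$$F(t)=-r_0+\int_0^t\chi(s)\,ds .$$

Then (3) holds on $\mathbf R$ with $x_0=0$ and $k=k_1=1$. Since $F=-f$ on $[0,a]$, the iteration (2) reaches $a$ and then $b$. We have $F(a)=-F'(a)(b-a)$, and the choice of $\chi$ gives $F(b)=F'(b)(b-a)$. The next iterate is therefore $a$ again.

It remains to arrange (24). For $r_0=p/(1+p)$ the iterates of $f$ tend to $1$. With $v=1-a$, (9) gives $b-a=\varphi(v)/\varphi'(v)\ge pv/2$ and $1-a^p\le v$. As $p<1$, (24) holds at a sufficiently late step. By continuity it holds at the same step for slightly smaller $r_0$. Hence $H(p,K)<h_p$ for all $0<p<1$ and $K\ge1$.

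## REFERENCES

[1] I.K. Argyros, 'On Newton's method and nondiscrete mathematical induction', *Bull. Austral. Math. Soc.* **38** (1988), 131–140.

[2] I.K. Argyros, 'Concerning the "terra incognita" between convergence regions of two Newton methods', *Nonlinear Anal.* **62** (2005), 179–194.

[3] I.K. Argyros, Y.J. Cho and S. George, 'On the "terra incognita" for the Newton–Kantrovich method with applications', *J. Korean Math. Soc.* **51** (2014), 251–266.

[4] I.K. Argyros and S. Hilout, 'Weaker conditions for the convergence of Newton's method', *J. Complexity* **28** (2012), 364–387.

[5] R.E. Bellman and R.E. Kalaba, *Quasilinearization and Nonlinear Boundary-Value Problems* (American Elsevier, New York, 1965).

[6] F. Cianciaruso and E. De Pascale, 'Newton–Kantorovich approximations when the derivative is Hölderian: old and new results', *Numer. Funct. Anal. Optim.* **24** (2003), 713–723.

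[7] E. De Pascale and P.P. Zabreiko, 'Convergence of the Newton–Kantorovich method under Vertgeim conditions: a new improvement', *Z. Anal. Anwend.* **17** (1998), 271–280.

[8] A. Galperin, 'On convergence domains of Newton's and modified Newton methods', *Numer. Funct. Anal. Optim.* **26** (2005), 385–405.

[9] J.M. Gutiérrez and M.A. Hernández, 'Newton's method under weak Kantorovich conditions', *IMA J. Numer. Anal.* **20** (2000), 521–532.

[10] L.V. Kantorovich and G.P. Akilov, *Functional Analysis* (Pergamon Press, Oxford, 1982).

[11] S. Regmi, I.K. Argyros, S. George and M.I. Argyros, 'A comparison study of the classical and modern results of semi-local convergence of Newton–Kantorovich iterations-II', *Mathematics* **10** (2022), 1839.

[12] B.A. Vertgeim, 'On conditions for the applicability of Newton's method' (in Russian), *Dokl. Akad. Nauk SSSR* **110** (1956), 719–722.
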